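# A Heterophily Threshold for Linear Spectral Message Passing on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph networks such as framelet message passing can be made arbitrarily deep without losing Dirichlet energy. We ask when this depth can turn arbitrarily weak node features into a nontrivial prediction. We consider linear propagation and readout, squared loss, and the two-class stochastic block model with fixed mean degree $d>1$ and edge correlation $\theta$.

For the normalized Laplacian with self-loops of weight $\tau$, continuous framelet message passing with Haar-type filters succeeds if
$$\theta<-\max\{(1+\tau)/d,\ 1/(1+\tau)\}.$$
With fixed width and symmetric weights that do not depend on the graph size, it fails for every larger $\theta$. This includes all homophilic models, however strong their communities.

If the loop weights carry arbitrarily small independent noise with a Lipschitz density, the threshold moves arbitrarily little, and the failure extends to all spectral filters chosen independently of the sampled graph. Their width, depth and frequency resolution may grow at any rate with the graph size. In this setting we also identify the optimal risk in the weak-feature limit. The main tool is a Wegner estimate for the label vector, valid at all scales, in which pendant trees act as absorbers.

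## 1 Introduction

Graph neural networks predict the label of a node by combining its features with those of other nodes. When individual features say little, a good prediction must pool them over a large neighborhood, which calls for depth. Repeated averaging, however, drives the Dirichlet energy to zero (Oono and Suzuki, 2020).

Liu, Zhou, Zhang and Wang (2023) addressed this with framelet message passing (FMP), which propagates features through low-pass and high-pass filters of the self-loop normalized Laplacian. They proved that its continuous linear version does not lose energy when the weights are positive semidefinite. In their experiments it was comparable to other models on homophilic graphs and well ahead on heterophilic ones. An energy bound does not say whether the surviving signal is label information or noise.

This work studies that question on the sparse two-class stochastic block model, for linear propagation and readout. We say that a class of networks *amplifies weak features* if its mean squared error beats the trivial predictor by a fixed margin as the feature strength tends to zero. The graph contains recoverable label information whenever $\theta^2d>1$, the Kesten–Stigum condition, for either sign of $\theta$ (Massoulié, 2014; Mossel, Neeman and Sly, 2018). Spectral message passing treats the two signs very differently.

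First, **FMP amplifies weak features beyond an explicit heterophily threshold**. With Haar-type filters and loops of weight $\tau$, it does so when $\theta<-\theta_c$, where
$$\theta_c=\max\{(1+\tau)/d,\ 1/(1+\tau)\}.$$
For the usual weight $\tau=1$ and $d\ge4$, this says that fewer than a quarter of the edges join equal labels. For $\tau=\sqrt d-1$, it is the Kesten–Stigum bound.

Second, **on the other side of the threshold no spectral filter succeeds, once the loop weights are slightly randomized**. The encoder may be nonlinear, and the filters may depend arbitrarily on the graph size and the model parameters, though not on the sampled graph. In particular, every homophilic model is out of reach.

Third, **for FMP itself the threshold is sharp without randomization**. This holds for any fixed width, with symmetric weights and an integration time that are arbitrary but independent of the graph size.

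Section 2 reduces the risk to two spectral measures, and Section 3 describes their limits. Section 4 derives the threshold (Theorem 5 and Corollary 6). Section 5 treats all spectral filters (Theorem 9), and Section 6 treats FMP with constant loops (Theorem 13). Section 7 discusses earlier work, and Section 8 concludes.

## 2 Spectral Message Passing on Sparse Block Models

Fix $d>1$, $\theta\in(-1,1)$ and $\tau>0$. The labels $\sigma_1,\dots,\sigma_N$ are independent uniform signs. Given the labels, each pair $\{u,v\}$ is independently an edge of $\mathcal G$ with probability $d(1+\theta\sigma_u\sigma_v)/N$. The model is homophilic if $\theta>0$ and heterophilic if $\theta<0$.

Each vertex has a self-loop of weight $\tau_v$. We consider two cases.

- *Constant loops:* $\tau_v=\tau$.
- *Jittered loops:* the $\tau_v$ are i.i.d. and independent of everything else. Their density is Lipschitz on $\mathbb R$ and positive exactly on $(\tau,\tau+\varepsilon)$, where $\varepsilon>0$ is fixed.

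With adjacency matrix $A$ and degree matrix $D$, put
$$m_v=\deg v+\tau_v,\qquad M=\operatorname{diag}(m_v),\qquad L=M^{-1/2}(D-A)M^{-1/2}. \tag{1}$$
The spectrum of $L$ lies in $[0,2]$. Liu et al. use constant loops with $\tau=1$.

The features $X_v$ are conditionally independent given everything above, and the law of $X_v$ depends only on $\sigma_v$. Their *strength* is $s=\mathbb E[\mathbb E(\sigma_v\mid X_v)^2]\in(0,1)$.

A *linear spectral network* has output
$$\hat y=b\mathbf 1+\sum_{j=1}^h g_j(L)\,\big(\Phi_j(X_v)\big)_{v\le N}, \tag{2}$$
with deterministic bias $b$, bounded Borel filters $g_j$ and square-integrable encoders $\Phi_j$. Its risk is $N^{-1}\mathbb E\|\hat y-\sigma\|^2$, and the trivial predictor has risk $1$. Let $R_N(s)$ be the infimum of the risk over all such networks.

Continuous FMP starts from the encoded features $Z(0)\in\mathbb R^{N\times h}$, solves
$$\dot Z=\sum_{k=0}^{\ell}q_k(L)Z\Theta_k,$$
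and outputs $Z(t)c+b\mathbf 1$. Here $q_0(L)$ is the low-pass framelet operator, and $q_k(L)$ is the sum over levels of the $k$th high-pass operators. This is (2) with $g(\lambda)=\exp\big(t\sum_kq_k(\lambda)\Theta_k\big)c$.

We fix the width $h$ and the filter bank. We assume that the $q_k$ extend analytically to a neighborhood of $[0,2]$, and that some linear combination of them is strictly increasing on $[0,2]$. The Haar-type bank qualifies, since its low pass is strictly decreasing. Let $R^{\rm FMP}(s)$ be the infimum, over $\Phi,t,c,b$ and symmetric $\Theta_k$, of the upper limit of the risk as $N\to\infty$.

Define probability measures by
$$\int f\,d\mu_N=\tfrac1N\mathbb E\operatorname{tr}f(L),\qquad \int f\,d\nu_N=\tfrac1N\mathbb E\,\sigma^\top f(L)\sigma .$$

**Lemma 1.** *Put $\beta=\mathbb E[\sigma_v\Phi(X_v)]$ and $p=\beta^\top g$. The risk of (2) is at least*
$$J_N(p)=\int(1-p)^2d\nu_N+\frac{1-s}{s}\int p^2d\mu_N. \tag{3}$$
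*For every $g$ and $\beta$, some encoder attains equality with $b=0$.*

*Proof.* Write $\Phi(X_v)=a+\beta\sigma_v+n_v$ with $\mathbb E[n_v\mid\sigma_v]=0$. By the global flip symmetry, each $\sigma_v$ is independent of $L$. Hence the constant, label and noise parts of $\hat y-\sigma$ are orthogonal in expectation.

The label part contributes $\int(1-p)^2d\nu_N$. The noise contributes $\int g^\top\Sigma g\,d\mu_N$, where $\Sigma=\operatorname{Cov}\Phi-\beta\beta^\top$. By Cauchy–Schwarz, $(g^\top\beta)^2\le s\,g^\top(\operatorname{Cov}\Phi)g$, so $g^\top\Sigma g\ge\frac{1-s}{s}p^2$. Equality holds for $\Phi=\beta\,\mathbb E(\sigma_v\mid X_v)/s$. ∎

## 3 Green Functions on the Limit Tree

The local limit of the model is the Poisson$(d)$ Galton–Watson tree $(T,o)$, with loop weights regarded as part of $T$. Its labels form a Markov chain along the tree, and
$$\mathbb E[\sigma_u\sigma_v\mid T]=\theta^{\operatorname{dist}(u,v)}.$$
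We write $|v|=\operatorname{dist}(o,v)$. The labeled tree satisfies the mass transport principle (Aldous and Lyons, 2007). In particular, a property that holds almost surely at the root holds almost surely at every vertex.

For a function $f$ of the rooted labeled tree, let $f(v)$ be its value after rerooting at $v$, and set
$$(\mathbf Lf)(o)=\sum_vL(o,v)f(v).$$
By mass transport, $\mathbf L$ is self-adjoint on the $L^2$ space of such functions, and $0\le\mathbf L\le2$. Let $\nu$ be the spectral measure of $\mathbf L$ at the function $\sigma_o$. Let $\mu$ be the expected spectral measure of $L$ on $\ell^2(T)$ at $\delta_o$. Define $J$ by (3) with $\mu,\nu$ in place of $\mu_N,\nu_N$, and put
$$r=1+\tau,\qquad \lambda_+=1+1/r,\qquad \omega=\nu([\lambda_+,2]).$$

**Lemma 2.** *We have $\mu_N\to\mu$ and $\nu_N\to\nu$ weakly, and $\nu(\{0\})\le\liminf_N\nu_N(\{0\})$. The spectrum of $L$ on $\ell^2(T)$ lies in $[0,\lambda_+]$.*

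*Proof.* The variables $L^k(v,v)$ and $\sigma_v(L^k\sigma)_v$ are local and have second moments at most $4^k$. Local convergence therefore gives convergence of all moments.

Let $P=I-\frac12M^{-1}(D-A)$, a Markov kernel that is reversible for $m$. Then
$$\nu(\{0\})=\lim_n\mathbb E\sum_v\sqrt{m_o/m_v}\,P^n(o,v)\,\theta^{|v|}.$$
On an infinite tree $P^n(o,v)\to0$ for each $v$, so infinite trees contribute nothing, by dominated convergence. The contribution of trees with at most $k$ vertices is the limit of the contribution to $\nu_N(\{0\})$ of components with at most $k$ vertices. Letting $k\to\infty$ proves the second claim.

Finally,
$$r\big(\lambda_+M-(D-A)\big)\ge D+(r^2-1)I+rA.$$
The right side is nonnegative on a tree. To see this, sum $2r|f(p)f(v)|\le f(p)^2+r^2f(v)^2$ over all parent–child pairs $(p,v)$. ∎

Put $H(z)=D-A-zM$ and $G(z)=M^{-1/2}(L-z)^{-1}M^{-1/2}$. For an edge $(p,v)$, the *branch* $B_{pv}$ is the component of $v$ after the edge is deleted, rooted at $v$. Operators on a branch are restrictions of those on $T$, so the deleted edge still counts in the degree of $v$.

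Let $\zeta_B$ be the root entry of $H_B(z)^{-1}$, and put $\xi_B=z-1+\zeta_B$. For a tree or branch with root $v$ and child branches $B_j$, Schur complements give
$$S=z\tau_v+\sum_j\xi_{B_j},\qquad \zeta_B=-\frac1{z-1+S},\qquad G(o,o)=-\frac1S. \tag{4}$$
Moreover, $G(o,v)$ is $G(o,o)$ times the product of the $\zeta$'s along the path to $v$. Unless a branch is specified, $S$ refers to the root $o$.

The entrywise absolute value of $L$ also defines an operator of norm at most $2$ on functions of the rooted tree. Hence, for $|z|>2$,
$$\big((\mathbf L-z)^{-1}\sigma\big)(o)=\sum_v\sqrt{m_om_v}\,G(o,v)\,\sigma_v, \tag{5}$$
and the sum of the absolute values of the terms belongs to $L^2$.

**Lemma 3.** *Take constant loops and $0<\lambda<\lambda_+$. If $H_B(\lambda)$ is invertible for every finite branch, then $\xi_B(\lambda)$ takes both signs on finite branches.*

*Proof.* A leaf has value $\lambda(\lambda r-r-1)/(\lambda r-1)$, whose numerator is negative. A root with $k$ children of value $x$ has value
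$$\lambda-1-\frac1{\lambda r-1+kx}.$$

If $\lambda<1/r$, a leaf is positive and a root with many leaves is negative.

If $\lambda>1/r$, a leaf is negative, and a root with many leaves has a value $x$ slightly above $\lambda-1$. This suffices when $\lambda\ge1$. Otherwise $x\in(-1,0)$. For the least $k$ with $\lambda r-1+kx<0$, this denominator lies in $(-1,0)$, and the displayed value is positive. ∎

## 4 Amplification under Heterophily

For real $\lambda>\lambda_+$, induction in (4) over finite truncations gives $-1/r\le\zeta<0$. Thus $\xi\ge0$ and $S\ge\lambda\tau$. The same induction shows that $S$ is increasing in $\lambda-1$ and in each product $\lambda\tau_v$. We define all quantities at $\lambda_+$ by monotone limits.

For $\operatorname{Re}z>\lambda_+$, the spectral theorem gives $|\zeta(z)|\le|\zeta(\operatorname{Re}z)|$, so $\operatorname{Re}S(z)\ge S(\operatorname{Re}z)$. Therefore
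$$\alpha=\frac1{S+z-1},\qquad \gamma=\frac1{S+2z-2}$$
satisfy $|\alpha|\le1/r$ and $|\gamma|\le(r+1/r)^{-1}<1/2$. For $j,k\ge0$, define
$$e_j(z)=\mathbb E\big[\sqrt{m_o+1}\,\alpha^{j+1}\big],\qquad K_{jk}(z)=d\binom{j+k}{j}\mathbb E\,\gamma^{j+k+1}. \tag{6}$$

These bounds make $e(z)\in\ell^2$ and the Hilbert–Schmidt operator $K(z)$ holomorphic on $\operatorname{Re}z>\lambda_+$ and continuous on $[\lambda_+,\infty)$. On this half-line the entries of $K$ are positive and decrease to zero. Also $K$ is positive semidefinite there, because $\binom{j+k}j=\sum_l\binom jl\binom kl$. Its top eigenvalue is simple and has a positive eigenvector.

**Lemma 4.** *The Stieltjes transform of $\nu$ extends meromorphically to $\operatorname{Re}z>\lambda_+$, and*
$$\int\frac{d\nu(x)}{z-x}=\mathbb E\frac{m_o}{S}-\theta d\;e^\top(I+\theta K)^{-1}e. \tag{7}$$

*Proof.* For $\lambda\ge\lambda_+$ put
$$a_n=\mathbb E\sum_{|v|=n}\sqrt{m_om_v}\,|G(o,v)|.$$
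The sign of $G(o,v)$ is $(-1)^{|v|+1}$. By (5), the left side of (7) equals $\sum_n(-\theta)^na_n$ for large $\lambda$, and $a_0=\mathbb E[m_o/S]$.

Let $n\ge1$. By the Mecke formula for Poisson processes, $a_n$ is $d^n$ times an expectation for a path $0,\dots,n$ whose vertices carry independent Galton–Watson trees. Eliminate these trees. Then $|G(0,n)|$ is the corner entry of the inverse of a tridiagonal matrix with off-diagonal entries $-1$ and diagonal
$$1/\alpha_0,\ 1/\gamma_1,\ \dots,\ 1/\gamma_{n-1},\ 1/\alpha_n.$$
For $\lambda>\lambda_+$ this matrix is positive definite, so its inverse is a convergent sum over walks.

Consider the walks from $0$ to $n$ that cross the $i$th edge backwards $k_i$ times. They visit the endpoints $k_1+1$ and $k_n+1$ times, and the interior vertex $i$ exactly $k_i+k_{i+1}+1$ times. Ordering the departures from each interior vertex, the last of which is forward, shows that there are $\prod_{i=1}^{n-1}\binom{k_i+k_{i+1}}{k_i}$ such walks. Independence now gives
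$$a_n=d\,e^\top K^{n-1}e. \tag{8}$$
This also holds at $\lambda_+$ by monotone convergence.

Summing (8) proves (7) for large $\lambda$. The analytic Fredholm theorem extends it to the half-plane. ∎

Since $\int d\mu(x)/(\lambda-x)=\mathbb E[m_o/S]$ stays bounded as $\lambda\downarrow\lambda_+$, we also have $\mu([\lambda_+,2])=0$.

**Theorem 5 (Heterophily threshold).** *For constant or jittered loops, put $\theta_c=1/\|K(\lambda_+)\|$.*

1. *If $\theta>-\theta_c$, then $\omega=0$.*
2. *If $\theta<-\theta_c$, then $\lambda_*=\max\operatorname{supp}\nu$ exceeds $\lambda_+$, and $\nu(\{\lambda_*\})>0$.*
3. *For constant loops,*
$$\theta_c=\max\Big\{\frac{1+\tau}{d},\ \frac1{1+\tau}\Big\}. \tag{9}$$
*For jittered loops, $\theta_c$ is at least this number and tends to it as $\varepsilon\to0$.*

*Proof.* (1) Since $K$ is positive semidefinite, $I+\theta K(\lambda)$ is bounded below by a positive constant for all $\lambda\ge\lambda_+$. Thus (7) is analytic and bounded on $(\lambda_+,\infty)$. This excludes both mass above $\lambda_+$ and an atom at $\lambda_+$.

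(2) Let $\lambda_*>\lambda_+$ be the largest solution of $|\theta|\|K(\lambda)\|=1$, and let $u$ be the positive top eigenvector there. There is no pole above $\lambda_*$. As $\lambda\downarrow\lambda_*$,
$$e^\top(I+\theta K)^{-1}e\ \ge\ \frac{(e^\top u)^2}{u^\top(I+\theta K)u}\ \longrightarrow\ \infty .$$
So (7) has a pole at $\lambda_*$, which is an atom of $\nu$.

(3) Cauchy–Schwarz gives $a_n(\lambda)\le d^{n/2}/(\lambda-\lambda_+)$. By (8) and continuity, $\|K(\lambda_+)\|\le\sqrt d$.

Take constant loops and $\lambda=\lambda_+$. Let $Y_v$ be the sum of $\xi$ over the children of $v$. Then (4) becomes
$$|\zeta_v|=\frac1{r+Y_v},\qquad \xi_v=\frac{|\zeta_v|}{r}\,Y_v .$$
If $\xi=0$ almost surely, then $|\zeta|=1/r$, and (8) gives $\|K\|=d/r$. Otherwise, iterating the second identity gives
$$\mathbb E\sum_{|v|=n}|G(o,v)|\,Y_v=r^n\,\mathbb E[Y_o/S]>0 .$$
The walk expansion writes the left side as $d\,(e')^\top K^{n-1}e''$, where $e'_j=\mathbb E\alpha^{j+1}$ and $e''_j=\mathbb E[Y_o\alpha^{j+1}]$ are positive vectors in $\ell^2$. Hence $\|K\|=r$.

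In both cases $\|K\|\in\{r,d/r\}$. Together with $\|K\|\le\sqrt d$, this forces $\|K\|=\min\{r,d/r\}$.

For jittered loops, monotonicity of $S$ gives the entrywise bounds
$$K^{\rm const}\big(\lambda_+(1+\varepsilon/\tau)\big)\le K^{\rm jit}(\lambda_+)\le K^{\rm const}(\lambda_+).$$
The last assertion follows by continuity. ∎

**Corollary 6.** *If $\theta<-\theta_c$, then*
$$\limsup_{s\to0}R^{\rm FMP}(s)\le1-\nu(\{\lambda_*\})<1.$$
*Width one and integration time $O(\log(1/s))$, with fixed weights $\Theta_k$, suffice.*

*Proof.* Let $q$ be a strictly increasing combination of the $q_k$, and take $p_t=\exp\big(t(q-q(\lambda_*))\big)$. As $t\to\infty$,
$$\int(1-p_t)^2d\nu\to1-\nu(\{\lambda_*\}),\qquad \int p_t^2\,d\mu\le e^{-2t(q(\lambda_*)-q(\lambda_+))}.$$
Apply Lemmas 1 and 2 with $t=C\log(1/s)$ and $C$ large. ∎

*Remark.* Trees are bipartite, so replacing $A$ by $-A$ in (1) replaces $\theta$ by $-\theta$ in the limit measures. With that operator, Corollary 6 holds for $\theta>\theta_c$.

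## 5 Limitation of All Spectral Filters

The loops are jittered throughout this section. We show that below $\lambda_+$ the label vector cannot concentrate on a small set of frequencies, however finely that set is chosen. The first step is to find a finite tree that, on average, absorbs part of an incoming wave.

**Lemma 7.** *Let $0<\lambda_0<\lambda_+$.*

1. *For large $N$, we have $\mu_N\ge c\,\mathrm{Leb}$ on a neighborhood of $\lambda_0$, where the neighborhood and $c>0$ do not depend on $N$.*
2. *There are a finite rooted tree $\Gamma$ and $c\in(0,1)$ such that, for all $z$ near $\lambda_0$ with $\operatorname{Im}z>0$,*
$$\rho_z(t):=\frac1\pi\,\mathbb E\,\frac{\operatorname{Im}\xi_\Gamma(z)}{|\xi_\Gamma(z)-t|^2}\ \ge\ \frac{c}{\pi(1+t^2)},\qquad t\in\mathbb R. \tag{10}$$
*Here the expectation is over the loop weights of $\Gamma$.*

*Proof.* Consider finite branches with loop weights in $(\tau,\tau+\varepsilon)$ for which no denominator in the recursion for $\zeta$ vanishes at $\lambda_0$. The nonempty sums of their values $\xi(\lambda_0)$ form an open additive semigroup.

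This semigroup contains numbers of both signs. Indeed, Lemma 3 applies with a constant weight slightly above $\tau$, chosen outside the countable set at which some finite branch is singular. An open semigroup with both signs contains a half-line and its translates in the opposite direction, so it is all of $\mathbb R$.

(1) We can therefore arrange $S=0$ at the root of a finite tree, which then has eigenvalue $\lambda_0$. By the min–max principle, adding a constant to all its loop weights moves this eigenvalue in a strictly decreasing, Lipschitz way. The law of the eigenvalue thus dominates a multiple of Lebesgue measure near $\lambda_0$. The expected number of components of $\mathcal G$ with this shape is of order $N$.

(2) We can also arrange $\lambda_0-1+S=0$ at the root of a finite branch $\Gamma_0$. As its root weight varies, $\xi_{\Gamma_0}$ covers a neighborhood of $\infty$ in the circle $\mathbb R\cup\{\infty\}$.

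Let $\Gamma$ be a root with two copies of $\Gamma_0$. Its value $S$ can be any real number, with both copies finite. It can also be $\infty$, with exactly one copy infinite. So every $t_0\in\mathbb R\cup\{\infty\}$ equals $\xi_\Gamma(\lambda_0)$ at some interior weight vector. Near that point $\xi_\Gamma$ is a holomorphic map of $z$ and the weights into the Riemann sphere, with nonzero derivative in one weight, which we call $a$.

Suppose $t_0$ is finite. Take $(z,t)$ near $(\lambda_0,t_0)$, and keep the other weights in a small fixed box. Then some $a_*$ near the chosen value satisfies $\operatorname{Re}\xi_\Gamma=t$, and $|\partial_a\xi_\Gamma|\le C$ nearby. Put $\kappa=\operatorname{Im}\xi_\Gamma(a_*)$, which is positive and small. For $|a-a_*|\le\kappa/(2C)$,
$$\operatorname{Im}\xi_\Gamma\ge\kappa/2,\qquad |\xi_\Gamma-t|\le3\kappa/2.$$
The integral of $\operatorname{Im}\xi_\Gamma/|\xi_\Gamma-t|^2$ over these $a$ is at least $2/(9C)$. This proves (10) near $t_0$.

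The case $t_0=\infty$ is the same, because $(1+t^2)\operatorname{Im}\xi/|\xi-t|^2$ is invariant under $(\xi,t)\mapsto(-1/\xi,-1/t)$. Compactness of the circle finishes the proof. ∎

We reserve a small set of vertices for these trees. Fix $\delta\in(0,1)$ and an integer $k\ge1$. Put each vertex independently into a set $U$ with probability $\delta$, and let $d'_v$ be the degree in $\mathcal G-U$. Define
$$y_v=\sigma_v\sqrt{d'_v+\tau_v}\quad\text{if }v\notin U\text{ and }d'_v\le k,$$
and $y_v=0$ otherwise. Let $x=M^{-1/2}y$.

We always have $x_v\sigma_v\in[0,1]$. Moreover $x_v=\sigma_v$ unless $v$ lies in $U$, has a neighbor in $U$, or has degree above $k$. Hence
$$N^{-1}\mathbb E\|\sigma-x\|^2\le(1+d)\delta+d/k. \tag{11}$$

**Proposition 8 (Wegner estimate for the labels).** *On each compact subset of $(0,\lambda_+)$, the measure*
$$Z\mapsto N^{-1}\mathbb E\|\mathbf 1_Z(L)x\|^2$$
*has a density that is bounded uniformly for large $N$. The bound may depend on the compact set, the model, $\delta$ and $k$.*

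*Proof.* Fix $\lambda_0$, and take $\Gamma$, $c$ and $z$ as in Lemma 7. It suffices to prove that
$$Q:=\mathbb E\operatorname{Im}\,x^\top(L-z)^{-1}x=\mathbb E\operatorname{Im}\,y^\top G(z)y\le CN,$$
uniformly in $z$.

*Step 1: replacing pendant trees by absorbers.* Consider the components of $\mathcal G[U]$ isomorphic to $\Gamma$, and root each as a copy of $\Gamma$ by a fixed rule. Call a copy *free* if no edge leaves it. Call copy $j$ *attached* if exactly one edge leaves it, and this edge joins its root to a vertex $o_j\notin U$.

Let $H_0$ be the matrix $H(z)$ of the graph with all free and attached copies deleted. The vector $y$ vanishes on these copies, so
$$y^\top Gy=y^\top\Big(H_0-\sum_{j\text{ attached}}\xi_j\,\delta_{o_j}\delta_{o_j}^\top\Big)^{-1}y .$$
Condition on everything except the loop weights in these copies. The $\xi_j$ are then independent copies of $\xi_\Gamma(z)$.

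As a function of one $\xi_j$, the right side is bounded and holomorphic on the closed upper half-plane. For any such function $F$, the Poisson formula gives
$$\mathbb EF(\xi_\Gamma)=\int F(t)\rho_z(t)\,dt=cF(i)+\int F(t)\Big(\rho_z(t)-\frac c{\pi(1+t^2)}\Big)dt .$$
The last density is nonnegative by (10). We may therefore replace the $\xi_j$ by independent variables $\xi'_j$ that equal $i$ with probability $c$ and are real otherwise. This preserves the conditional expectation.

Let $H'$ be the resulting matrix, and put $u=(H')^{-1}y$. Taking imaginary parts in $u^*H'u=u^*y$ gives
$$\operatorname{Im}y^\top u\ge\sum_{j\text{ attached},\ \xi'_j=i}|u(o_j)|^2 .$$

*Step 2: moving an absorber to any vertex.* For $o\notin U$, let
$$u^{(o)}=\big((H'-i\delta_o\delta_o^\top)^{-1}y\big)(o).$$
Adding the edge from the root of a free copy $j$ to $o$ is a bijection onto the graphs in which $j$ is attached at $o$. It changes neither $H_0$ nor $y$. Given the labels, it multiplies the probability of the graph by at least $d(1-|\theta|)/N$. If $n_f$ is the number of free copies, Step 1 therefore gives
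$$Q\ge\frac{c\,d(1-|\theta|)}N\ \mathbb E\Big[n_f\sum_{o\notin U}|u^{(o)}|^2\Big].$$

The mean of $n_f$ is at least $2c_1N$ for some $c_1>0$. Its variance is $O(N)$ by the Efron–Stein inequality, since changing one edge changes $n_f$ by at most two. So the event $\mathcal E=\{n_f\ge c_1N\}$ satisfies $\mathbb P(\mathcal E^c)=O(1/N)$, and
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{o\notin U}|u^{(o)}|^2\Big]\le CQ. \tag{12}$$

*Step 3: averaging one loop weight.* The Cauchy transform of a compactly supported Lipschitz function is bounded and decays like the inverse distance. Thus, for Lipschitz $f$ supported in $[\tau,\tau+\varepsilon]$,
$$\Big|\int\frac{f(t)\,dt}{a-zt}\Big|\le\frac{C_f}{1+|a|}\qquad(\operatorname{Im}a\le0). \tag{13}$$
Schur complementation at $o$ gives
$$u(o)=\frac{y_o+a'}{a-z\tau_o},\qquad u^{(o)}=\frac{y_o+a'}{a-z\tau_o-i},$$
where $a$ and $a'$ do not depend on $\tau_o$, and $\operatorname{Im}a\le0$.

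Apply (13) to the loop density multiplied by $y_o$ and by $y_o^2$. Only finitely many functions occur, because $y_o=0$ when $d'_o>k$. We obtain
$$\big|\mathbb E_{\tau_o}[y_ou(o)]\big|\le C\,\frac{1+|a'|}{1+|a|}\le C\big(1+\mathbb E_{\tau_o}|u^{(o)}|\big).$$
Sum over $o$, and use Cauchy–Schwarz and (12). The contribution of $\mathcal E$ to $Q$ is at most $CN+C\sqrt{NQ}$.

On $\mathcal E^c$ we return to the original matrix and use
$$\operatorname{Im}y^\top Gy\le\|y\|^2\sum_v\operatorname{Im}G(v,v).$$
By (13), the right side has average at most $CN^2$ over the loop weights. So $\mathcal E^c$ contributes at most $CN$.

Altogether $Q\le CN+C\sqrt{NQ}$. Since $Q$ is finite, it follows that $Q\le C'N$. ∎

**Theorem 9 (Optimal risk of all spectral filters).** *For jittered loops and every $\theta\in(-1,1)$,*
$$\lim_{s\to0}\liminf_{N\to\infty}R_N(s)=\lim_{s\to0}\limsup_{N\to\infty}R_N(s)=1-\omega .$$
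*This limit is less than $1$ if $\theta<-\theta_c$. It equals $1$ if $\theta>-\theta_c$, and in particular for every homophilic model.*

*Proof.* For the upper bound, approximate $\mathbf 1_{[\lambda_+,2]}$ boundedly and pointwise by continuous filters. Since $\mu([\lambda_+,2])=0$, Lemmas 1 and 2 give $\limsup_NR_N(s)\le1-\omega$ for every $s$.

For the lower bound, we claim that for Borel sets $Z_N\subset[0,2]$, along any subsequence,
$$\mu_N(Z_N)\to0\quad\Longrightarrow\quad\limsup\nu_N(Z_N)\le\omega .$$
Isolated vertices keep $\mu_N(\{0\})$ bounded below, so $0\notin Z_N$ eventually. Fix a small $a>0$ and put $Z_N'=Z_N\cap[a,\lambda_+-a]$. Lemma 7 gives $\mathrm{Leb}(Z_N')\to0$. Proposition 8 and (11) then give
$$\limsup\nu_N(Z'_N)\le2(1+d)\delta+2d/k.$$
Since $\delta$ and $k$ are arbitrary, $\nu_N(Z_N')\to0$. By Lemma 2, the rest of $Z_N$ has limiting mass at most
$$\nu((0,a])+\nu([\lambda_+-a,2]).$$
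This tends to $\omega$ as $a\to0$, which proves the claim.

Now take $s_N\to0$ and filters $p_N$ with $J_N(p_N)\le1$, along any subsequence. Fix $a\in(0,1)$ and put $Z_N=\{|p_N|>a\}$. By (3), $\mu_N(Z_N)\to0$, so
$$\liminf J_N(p_N)\ge(1-a)^2(1-\omega).$$
Let $a\to0$. Lemma 1 and a diagonal argument give the lower bound. The last assertions follow from Theorem 5. ∎

## 6 Limitation of Framelet Message Passing with Constant Loops

With constant loops, finite trees no longer supply continuous randomness. Infinite branches supply enough of it to exclude concentration at a single frequency, and this suffices for FMP.

Until Theorem 13, fix $\lambda\in(0,\lambda_+)$ with $\mu(\{\lambda\})=0$. Square summability refers to the weights $m_v$.

Almost surely, $H(\lambda)$ has no nonzero square-summable null vector on $T$. The same holds on every branch. Otherwise, with positive probability, the root would have two branches with null vectors. A nontrivial combination whose root values sum to zero, extended by zero, would be a null vector on $T$.

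Call a branch $B$ with root $v$ *tame* if $H_B(\lambda)\psi=\delta_v$ has a square-summable solution. In that case $\zeta_B(\lambda+i\eta)\to\psi(v)$ as $\eta\downarrow0$, by the spectral theorem.

**Lemma 10.** *Either almost every branch is tame, or almost no infinite branch is tame. In the first case (4) holds at $z=\lambda$, with real values and nonzero denominators.*

*Proof.* Suppose $B$ is tame. If $\psi(v)=0$, the restrictions of $\psi$ to the child branches are null vectors. Then $\psi=0$, which is impossible. So $\psi(v)\ne0$, and dividing by it shows that all child branches are tame.

Conversely, suppose all child branches are tame, and join their solutions with the value $1$ at $v$. This gives a vector with $H_B\psi=c\delta_v$, and $c\neq0$ because there is no null vector. So $B$ is tame. The same construction at $o$ shows that $S\ne0$.

The probability $t$ of being tame therefore satisfies $t=e^{-d(1-t)}$, so it is $1$ or the extinction probability. Finite branches are tame, and the lemma follows. ∎

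We use the following special case of Li (2022, Theorem 1.5). Let a compactly supported probability measure on $\mathrm{SL}_2(\mathbb R)$ generate a Zariski dense subgroup, and let $\rho'$ be its stationary measure on $\mathbb R\cup\{\infty\}$. Then for every $\chi\in C_c^\infty(\mathbb R)$, the Fourier transform of $\chi\rho'$ decays at a polynomial rate.

**Lemma 11.** *If almost every branch is tame, then the law of $S(\lambda)$ dominates a positive multiple of Lebesgue measure near every real number.*

*Proof.* Let $\rho$ be the law of $\xi(\lambda)$. We first find a part of $\rho$ that is stationary for a compactly supported random Möbius map.

Choose $a>0$ with $1-e^{-da}>a$. Then choose $b$ large, so that
$$1-e^{-da}-\mathbb P\Big(\lambda\tau+\sum_j|\xi_j|>b\Big)\ge a.$$
The set
$$\mathcal C=\Big\{f:0\le f\le1,\ \int f\,d\rho\ge a\Big\}$$
is convex and weakly compact in $L^2(\rho)$.

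Given $f\in\mathcal C$, mark each child $j$ independently with probability $f(\xi_j)$. If some child is marked, select a marked child uniformly. Let $Y$ be $\lambda\tau$ plus the sum of the values of the other children. The selected value has law $f\rho/\int f\,d\rho$ and is independent of $Y$.

Let $\Psi(f)\rho$ be the law of the parent's value restricted to the event that some child is marked and $|Y|\le b$. The choice of $b$ gives $\Psi(f)\in\mathcal C$. The map $\Psi$ is weakly continuous: against a bounded test function, it is a uniformly convergent series of integrals against tensor products of $f$ and $1-f$.

By the Schauder–Tychonoff theorem, $\Psi$ has a fixed point $f$. The measure $\rho'=f\rho/\int f\,d\rho$ is then stationary for
$$x\longmapsto\lambda-1-\frac1{\lambda-1+Y+x},$$
with $Y$ conditioned on the above event.

For large $b$, this bounded variable $Y$ has atoms at $\lambda\tau$ and at $\lambda\tau+\xi_{\rm leaf}$, and $\xi_{\rm leaf}\ne0$. The generated group thus contains a nontrivial translation and an element that moves $\infty$. Its Zariski closure contains two distinct unipotent one-parameter subgroups, so it is $\mathrm{SL}_2$.

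Apply Li's theorem with $\chi\geq0$ and $\int\chi\,d\rho'>0$. Some convolution power of $\chi\rho'$ has a nonzero continuous density. Let $\mathcal O$ be the set of points near which some $\rho^{*k}$ dominates a multiple of Lebesgue measure. Then $\mathcal O$ is a nonempty open semigroup, so it contains a half-line. It is also stable under adding atoms of $\rho$, and these have both signs by Lemma 3. Hence $\mathcal O=\mathbb R$.

The root has $k$ children with positive probability for each $k$, so the lemma follows. ∎

**Proposition 12.** *For constant loops, every $\lambda\in(0,\lambda_+)$ with $\mu(\{\lambda\})=0$ belongs to $\operatorname{supp}\mu$ and satisfies $\nu(\{\lambda\})=0$.*

*Proof.* Suppose $\lambda\notin\operatorname{supp}\mu$. Then $(L-\lambda)^{-1}$ exists almost surely, with a deterministic norm bound. Restricting $G(\cdot,o)$ as in Lemma 10 shows that almost every branch is tame. But then $|S|=1/|G(o,o)|$ is bounded below, contrary to Lemma 11.

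For the second claim, put $u=M^{-1/2}\mathbf 1_{\{\lambda\}}(\mathbf L)\sigma$. Then $H(\lambda)u=0$ at every vertex, and
$$\nu(\{\lambda\})=\mathbb E[\sqrt{m_o}\,\sigma_ou(o)].$$
For an oriented edge $(p,v)$, define
$$W_{pv}=\frac{\sigma_v-\theta\sigma_p}{\sqrt{1-\theta^2}},\qquad \varphi_{pv}(w)=\mathbb E[W_{pv}u(w)\mid T].$$
Given $T$, the variable $\sigma_w$ and the $W_{pv}$ oriented away from $w$ form an orthonormal basis of the closed span of the labels. This span contains $u(w)$, by polynomial approximation. Bessel's inequality and mass transport give
$$\mathbb E\sum_{v\sim o}\ \sum_{w\in B_{vo}}m_w\,\varphi_{ov}(w)^2\le1. \tag{14}$$
Thus $\varphi_{pv}$ is square summable on $B_{vp}$, where it satisfies $H_{B_{vp}}\varphi_{pv}=\varphi_{pv}(v)\delta_p$.

*Case 1: infinite branches are not tame.* If $B_{vp}$ is infinite, this equation forces $\varphi_{pv}(v)=0$, and then $\varphi_{pv}=0$ on $B_{vp}$.

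Let $w$ have at least two infinite branches. For every $(p,v)$ oriented away from $w$, the branch $B_{vp}$ is infinite and contains $w$. Hence $u(w)$ is a $T$-measurable multiple of $\sigma_w$. Choose a neighbor $p$ with $B_{wp}$ infinite. Since $\varphi_{pw}(w)=0$ and $\mathbb E[W_{pw}\sigma_w\mid T]\ne0$, this multiple is zero.

Almost surely, every other vertex lies in a finite tree or in a finite branch hanging from such a $w$. There $u$ is a null vector, so it vanishes as well.

*Case 2: all branches are tame.* Put $u_z=M^{-1/2}(\mathbf L-z)^{-1}\sigma$. For $\operatorname{Im}z>0$ there is a function $V_z$ of a branch such that
$$\begin{aligned}
\mathbb E[W_{ov}u_z(o)\mid T]&=-\frac{\sqrt{1-\theta^2}\,V_z(B_{ov})}{S},\\
\mathbb E[\sigma_ou_z(o)\mid T]&=-\frac{\sqrt{m_o}+\theta\sum_{v\sim o}V_z(B_{ov})}{S}.
\end{aligned}\tag{15}$$
For large $|z|$ this follows from (5), with
$$V_z(B)=\sum_wH_B^{-1}(v,w)\sqrt{m_w}\,\theta^{\operatorname{dist}(v,w)}.$$
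For other $z$, define $V_z$ by the first identity on the event $\deg o=1$. On each event $\deg o=k$, both sides of (15) are $L^2$-valued holomorphic functions, so the identities extend to the upper half-plane.

Let $z=\lambda+i\eta$ with $\eta\downarrow0$. Then $-i\eta u_z\to u$ in $L^2$, and $S(z)\to S(\lambda)\neq0$ almost surely. By (15), $-i\eta V_z$ converges in probability to a function $V$ of the branch. The terms $w=o$ in (14) and the Mecke formula give
$$\mathbb E\frac{V(B)^2}{(S+\xi_B)^2}<\infty,$$
where $S$ is independent of $B$.

By Lemma 11, $\mathbb E(S+x)^{-2}=\infty$ for every real $x$. Hence $V=0$. The second identity in (15) now gives $\mathbb E[\sigma_ou(o)\mid T]=0$. ∎

**Theorem 13 (Sharpness for FMP).** *Take constant loops, a fixed width and a filter bank as in Section 2. If*
$$\theta>-\max\{(1+\tau)/d,\ 1/(1+\tau)\},$$
*then $R^{\rm FMP}(s)\to1$ as $s\to0$.*

*Proof.* By Theorem 5, $\nu$ is carried by $[0,\lambda_+)$. By Proposition 12, $\operatorname{supp}\mu=[0,\lambda_+]$. Since $\mu(\{0\})>0$, that proposition also shows that every atom of $\nu$ is an atom of $\mu$.

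It follows that intervals $I_n\subset[0,\lambda_+]$ with $\mu(I_n)\to0$ satisfy $\nu(I_n)\to0$. Indeed, every subsequence has a further subsequence shrinking to a point $\lambda$, along which $\nu(I_n\setminus\{\lambda\})\to0$. If $\lambda\in I_n$ infinitely often, then $\mu(\{\lambda\})=0$, and so $\nu(\{\lambda\})=0$.

The real field with the exponential and restricted analytic functions is o-minimal (van den Dries and Miller, 1994). Consequently, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components. The exponential of a symmetric matrix is definable through its spectral decomposition. So for
$$p(\lambda)=\beta^\top\exp\Big(t\sum_kq_k(\lambda)\Theta_k\Big)c,$$
the set $\{\lambda\in[0,2]:|p(\lambda)|>a\}$ is a union of a bounded number of intervals, uniformly in all parameters.

Take $s_n\to0$ and such filters $p_n$ with $J(p_n)\le1$. For $a\in(0,1)$, the definition of $J$ gives $\mu(|p_n|>a)\to0$. Hence $\nu(|p_n|>a)\to0$, and $\liminf J(p_n)\ge(1-a)^2$. Let $a\to0$ and apply Lemmas 1 and 2. ∎

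## 7 Related Work

### 7.1 Spectral Networks on Block Models

Wang and Zhang (2022) proved that linear spectral networks are universal on a fixed graph under nondegeneracy conditions. Their filter is fitted to the individual graph and signal, whereas ours depends only on the model.

Duranthon and Zdeborová (2025) used the replica method to predict that a continuous linear graph convolution comes close to Bayes optimality when the degree grows. Theorems 9 and 13 show different behavior at bounded degree under homophily. For the sparse contextual model, Baranwal (2026) found a Kesten–Stigum dichotomy for the value of depth in a statistically derived message passing rule. Wu et al. (2019) observed that self-loops lower the top Laplacian eigenvalue.

### 7.2 Spectral Community Detection

Krzakala et al. (2013) explained the failure of classical spectral clustering on sparse graphs by localization of the extreme eigenvectors. That explanation leaves open whether a filter could isolate the labels elsewhere in the spectrum.

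The matrix $D+(r^2-1)I+rA$ in Lemma 2 is the Bethe Hessian of Saade, Krzakala and Zdeborová (2014) at parameter $-r$. Its recovery guarantees were developed by Stephan and Zhu (2025) and extended throughout the Kesten–Stigum regime by Dong and McKenzie (2026). The two terms in (9) correspond to the parameters $r=|\theta|d$ and $r=1/|\theta|$. The second was singled out by Dall'Amico, Couillet and Tremblay (2019).

### 7.3 Regularity of Random Operators

Averaging over one diagonal entry, as in (13), goes back to Wegner (1981). It controls the trace of the resolvent, but loses a factor $N$ when applied directly to a vector spread over the graph. The equivalence between a Cauchy potential and an imaginary one is due to Lloyd (1969). Proposition 8 combines these ideas with the insertion of pendant trees to remove that factor.

The notion of a tame branch follows the criterion of Simon and Wolff (1986). Fourier decay of a stationary law also appears in the study of absolutely continuous spectrum of Galton–Watson trees in arXiv:2612.26946.

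## 8 Conclusion

On the sparse two-class block model with jittered loops, linear spectral message passing can amplify exactly the part of the label spectrum at or above $\lambda_+$. This part is nonzero for $\theta<-\theta_c$ and zero for $\theta>-\theta_c$. With constant loops, the threshold is given by (9) and is sharp for FMP of fixed width with symmetric weights.

We have not extended Theorem 9 to constant loops or decided the critical case $\theta=-\theta_c$. The lower bounds concern squared loss. They do not cover classification accuracy, nonlinear propagation or readout, or filters fitted to the sampled graph.
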